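\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\e}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Calibration with $A$ Outcomes in $\e^{-A/2-O(\ln A)}$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
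We construct a forecaster for $A$ outcomes whose expected $\ell^1$--calibration score after $T$ rounds is at most $A^{O(1)}\,T^{-1/\kappa}$, where $\kappa=A/2+O(\ln A)$, against every strategy of Nature. The exponent also holds almost surely. The forecaster of Mannor and Stoltz has $\kappa=A+1$. We keep their approachability step but replace the grid by a much smaller set of forecasts, chosen during the play. The analysis rests on a bound, proved by optimal transport, on the number of oscillations of a submartingale of convex functions on $\R^d$. The exponent $d/2+O(\ln d)$ of this bound is optimal up to the logarithmic term.
\end{abstract}

\section{Motivation.}

Tang~\cite{Tang} describes calibration with many outcomes in these words:
\begin{quote}
{\small In high dimensions, however, the classical algorithms choose their predictions from an $\e$-net, and they need $(1/\e)^{O(d)}$ rounds [\ldots]. Hazan and Kakade (2012) posed it as an open problem to determine how many rounds are necessary.}
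\end{quote}
Calibrated forecasters go back to Foster and Vohra~\cite{FV}. For $A$ outcomes, Mannor and Stoltz~\cite{MS} derived from Blackwell's approachability theorem~\cite{Bla} an $\e$--calibrated forecaster on any $\e$--grid, and from it a calibrated forecaster with rate $T^{-1/(A+1)}\sqrt{\ln T}$. The exponent has a simple explanation. The grid has about $\e^{-(A-1)}$ points, and each must be used $\e^{-2}$ times before the noise averages out.

Two lines of work have since gone further. One improves the exponent for $A=2$ (Dagan et al.~\cite{Dagan}, Noarov~\cite{Noarov}). The other needs a number of rounds polynomial in $A$ but exponential in $1/\e$ (Peng~\cite{Peng}, Fishelson et al.~\cite{FGMS}, Fishelson and Mohri~\cite{FM}). For fixed $A\geq3$ and small $\e$, we know of no published exponent below $A+1$. In this paper we lower it to $A/2+O(\ln A)$.

Our forecaster first draws an estimate of the next outcome by approachability, as in~\cite{MS}. It does not announce this estimate. It announces instead one of a few stored forecasts, in such a way that the estimates assigned to a stored forecast average out to it. Cancelling earlier errors by deliberate misreporting is the theme of Qiao and Valiant~\cite{QV} and of~\cite{Dagan}, and averages over past rounds serve as forecasts in~\cite{Peng,FGMS,FM}. Here the assignment is made by mean-preserving spreads, and duality turns its analysis into a question on random convex functions.

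To answer that question we borrow two geometric ideas. The first is the interpolation of transport maps, due to McCann~\cite{McCann}, in the form with a common source measure used by Ambrosio, Gigli, and Savar\'e~\cite{AGS}. The second is that a small region of positions corresponds to a large region of slopes, which Arya, da Fonseca, and Mount~\cite{AFM} exploited to approximate convex bodies.

\section{Setup and formal statement of the result.}

Let $\cA$ be a set of $A\geq2$ outcomes and $\cP\subset\R^A$ the simplex of distributions over $\cA$, with vertices $\delta_a$. In round $t$ the forecaster draws $P_t\in\cP$ at random and Nature picks $a_t\in\cA$. Nature may know the past and the law of $P_t$, but not the draw. The $\ell^1$--calibration score is
\[
C_T=\frac1T\sum_{\bp\in\cP}\ \Biggl\|\sum_{t=1}^T\ind_{\{P_t=\bp\}}\bigl(\bp-\delta_{a_t}\bigr)\Biggr\|_1 .
\]

\begin{theorem}\label{th:main}
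There is an absolute constant $c$ with the following property. For every $A\geq2$, with $\kappa=A/2+c\ln A$, some forecaster ensures against all strategies of Nature that
\[
\E[C_T]\leq A^c\,T^{-1/\kappa}\quad\text{for all }T\geq1,
\qquad\text{and}\qquad T^{1/\kappa}\,C_T\longrightarrow0\quad\text{a.s.}
\]
\end{theorem}

Thus $(A^c/\e)^{A/2+c\ln A}$ rounds suffice for an expected score of $\e$. Two consequences follow from the triangle inequality. First, rounding each forecast to a given $\e$--grid for the $\ell^1$--norm yields a score of at most $\e+C_T$. This recovers the main theorem of~\cite{MS}, with a bound on the excess over $\e$ that does not depend on the grid. Second, $C_T$ bounds $\|\frac1T\sum_t\ind_{\{P_t\in S\}}(P_t-\delta_{a_t})\|_1$ for all $S\subset\cP$, which is the quantity for which~\cite{MS} obtains the rate $T^{-1/(A+1)}\sqrt{\ln T}$.

\medskip
Throughout, $d$ is an integer larger than a suitable absolute constant $d_0$, and constants in $O(\cdot)$ are absolute. We write $\|\cdot\|$ for the Euclidean norm, $\B$ for the closed unit ball of $\R^d$, and $|S|$ and $S^\circ$ for the volume and the polar of a set $S$.

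\section{A construction with few distinct forecasts.}

We state the oscillation bound, derive from it the existence of certain families of measures, and use these to build a forecaster with a known horizon. The bound is proved in Section~\ref{sec:proof}.

\subsection{Statement of the oscillation bound.}

A \emph{convex submartingale} is a finite adapted sequence of convex functions $f_t:3\B\to[0,1]$, on a finite probability space, such that $(f_t(x))_t$ is a submartingale for every $x$. An \emph{interval} is a set of at least two consecutive times. Intervals are \emph{non-overlapping} if any two share at most one time. For an interval $I$, put
\[
\ol f_I=\max_{t\in I}f_t,\qquad \ul f_I=\min_{t\in I}f_t,\qquad r_I=\ol f_I-\ul f_I .
\]
Let $J_\theta$ be the largest number of non-overlapping intervals $I$ with $\max_\B r_I>\theta$.

\begin{theorem}\label{th:osc}
There are numbers $1\leq\Gamma\leq d^{O(d)}$ and $d/2\leq\gamma\leq d/2+O(\ln d)$ such that, for all $\theta\in(0,1]$ and all convex submartingales with $\|f_{t+1}-f_t\|_\infty\leq\theta\ee^{-3d}$,
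\[
1+\E[J_\theta]\leq\Gamma\,\theta^{-\gamma}.
\]
\end{theorem}

No exponent below $d/2$ is possible. Indeed, one can slowly cut of the order of $\theta^{-d/2}$ disjoint caps of depth $2\theta$ off a paraboloid, one after the other. Such caps also account for the metric entropy of convex functions (Bronshtein~\cite{Bron}).

\subsection{Application to the existence of reservoirs.}

A \emph{spread} is a Markov kernel on $3\B$ that sends each point $x$ to a law with mean $x$. The next lemma provides a stock of mass that can be spread so as to place one unit at each of $n$ successively requested points, without knowledge of later requests. For suitable $\theta$ the mass needed is much smaller than $n$.

\begin{lemma}\label{lem:res}
Let $\cQ\subset\B$ be finite, $n\geq1$, $\theta\in(0,1]$, and $m=2(n\theta+\Gamma\theta^{-\gamma})$. There are measures $\mu_v$ of mass $m$ on $3\B$, indexed by the words $v$ over $\cQ$ of length at most $n$, such that $\mu_\emptyset$ is concentrated at $0$, $\mu_{v\bq}(\{\bq\})\geq1$, and $\mu_{v\bq}$ is the image of $\mu_v$ by a spread.
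\end{lemma}

\begin{proof}
The families satisfying the first two conditions form a nonempty, convex, weakly compact set. By Strassen's theorem~\cite{Strassen}, the third condition holds if and only if $\int\varphi\,d\mu_v\leq\int\varphi\,d\mu_{v\bq}$ for all continuous convex $\varphi$. If the lemma fails, the minimax theorem gives continuous convex functions $\varphi_{v\bq}$ such that
\begin{equation}\label{eq:sep}
\sum_{v\bq}\int\varphi_{v\bq}\,d(\mu_v-\mu_{v\bq})>0
\end{equation}
on this whole set. Put $\varphi_\emptyset=\sum_\bq\varphi_\bq$ and $g_v=\sum_\bq\varphi_{v\bq}-\varphi_v$, the sum being empty for words of length $n$. Adding constants to the $\varphi_{v\bq}$ does not affect~\eqref{eq:sep}. Starting from the longest words, we may therefore assume $\min g_v=0$ for all $v$. Then all $\varphi_v$ are nonpositive. With $p_v=-\varphi_v(0)$ we have $p_v\geq\sum_\bq p_{v\bq}$, and $\varphi_v(x)\geq2\varphi_v(0)-\varphi_v(-x)\geq-2p_v$. In particular $g_v=0$ if $p_v=0$.

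In~\eqref{eq:sep}, let $\mu_{v\bq}$ have one unit at $\bq$ and the rest at a zero of $g_{v\bq}$. This gives
\[
m\,p_\emptyset<\sum_{v\bq}g_{v\bq}(\bq).
\]
Hence $p_\emptyset>0$, and we normalize it to $1$. Grow a random word from $V_0=\emptyset$, passing from $v$ to $v\bq$ with probability $p_{v\bq}/p_v$ and killing the word otherwise. For $0\leq t\leq n+1$, put $f_t=1+\varphi_{V_t}/(2p_{V_t})$, or $f_t=1$ after the killing. These are convex functions with values in $[0,1]$, and $\E[f_{t+1}-f_t\mid V_t=v]=g_v/(2p_v)\geq0$. Consequently
\[
m<\sum_{v\bq}g_{v\bq}(\bq)\leq2n\theta+2\,\E\,\#\Bigl\{t:\max_\B|f_{t+1}-f_t|>\theta\Bigr\}.
\]

It remains to split each step into steps of size at most $\iota=\theta\ee^{-3d}$. First move slowly along the segment from $f_t$ to $\E[f_{t+1}\mid V_t]$, which is a mixture of the possible values of $f_{t+1}$. Then, while the mixture has at least two positive weights, take the first two, $u$ and $u'$, and transfer $\min\{\iota,u,u'\}$ between them in a direction chosen by a fair coin. Almost surely this ends at a single value, with the correct law. Every truncation of the refined process satisfies the assumptions of Theorem~\ref{th:osc}. By monotone convergence the expectation above is at most $\Gamma\theta^{-\gamma}$, a contradiction.
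\end{proof}

\subsection{Application to a forecaster with a known horizon.}

Take $d=\max\{A,d_0\}$. Embed $\cP$ in $\R^d$ and move the origin to the uniform distribution, so that $0\in\cP\subset\B$.

\begin{proposition}\label{pr:horizon}
For every $T$, with $\theta=(\Gamma/T)^{1/(\gamma+3)}$, some forecaster ensures
$\E\bigl[\max_{t\leq T}tC_t\bigr]\leq80\sqrt A\,T\theta$ against all strategies of Nature.
\end{proposition}

\begin{proof}
Since $C_t\leq2$, we may assume $\theta\leq1$. Let $L=\lceil\theta^{-2}\rceil$ and $n=\lceil\Gamma\theta^{-\gamma-1}\rceil$, so that $T\leq nL\leq4T$. Apply Lemma~\ref{lem:res} to a $(1/T)$--net $\cQ$ of $\cP$, and note that $m\leq4n\theta$.

Divide time into blocks of $L$ rounds, numbered from $1$. In each round the forecaster makes a request $\bq_t\in\cQ$. The stored forecasts are $\bp_0=0$ and, once block $k$ is over, the average $\bp_k$ of its requests. There are $L$ reservoirs, and the $j$--th one serves the $j$--th round of each block. A reservoir is the measure $\mu_v$, where $v$ lists its past requests, split into parts with labels $0,1,\ldots,n$. Initially all mass has label $0$.

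A request $\bq$ in round $t$ is served as follows. Apply to every part of the current reservoir the spread that leads from $\mu_v$ to $\mu_{v\bq}$. Let $w_t(\cdot\mid\bq)$ be the proportions of the labels in the atom at $\bq$. Take one unit of this atom, in these proportions, and relabel it with the number of the current block. Only labels smaller than this number occur in $w_t(\cdot\mid\bq)$.

The forecaster draws $\bq_t$ from a law $\psi_t$ specified below, draws $K_t$ from $w_t(\cdot\mid\bq_t)$, and announces $P_t=\bp_{K_t}$. For $0\leq k<n$, write
\[
\sum_{u\leq t}\ind_{\{K_u=k\}}(\bp_k-\delta_{a_u})=Y_t(k)+Z_t(k),
\qquad\text{where}\quad Y_t(k)=\sum_{u\leq t}w_u(k\mid\bq_u)(\bp_k-\bq_u).
\]
Both terms vanish until $\bp_k$ is stored. The mass that received label $k$ had barycenter $\bp_k$ when it received it, and spreads preserve barycenters. So, once $\bp_k$ is stored, $Y_t(k)$ equals the integral of $x-\bp_k$ over the mass that still has label $k$. The total mass is $Lm$, whence $\sum_k\|Y_t(k)\|\leq4Lm\leq64T\theta$.

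The vector $Z_t=(Z_t(k))_k$ is controlled by Blackwell's argument. Its increments have norm at most $2\sqrt2\leq3$. Given the past, $\bq_t=\bq$ and $a_t=a$, the increment has mean $z_t(\bq,a)=\bigl(w_t(k\mid\bq)(\bq-\delta_a)\bigr)_k$. For every law of $a$, some $\bq\in\cQ$ makes the expectation of $z_t(\bq,a)$ at most $1/T$ in norm. By the minimax theorem we can choose $\psi_t$ such that
\[
\forall\,a\in\cA,\qquad\sum_{\bq}\psi_t(\bq)\,Z_{t-1}\cdot z_t(\bq,a)\leq\|Z_{t-1}\|/T\leq3 .
\]
Then $\|Z_t\|^2+15(T-t)$ is a nonnegative supermartingale. Thus $\max_t\|Z_t\|$ exceeds $u$ with probability at most $15T/u^2$, and has expectation at most $8\sqrt T$. By the Cauchy--Schwarz inequality and $n\leq4T\theta^2$,
\[
\E\Bigl[\max_{t\leq T}tC_t\Bigr]\leq\sqrt A\,\bigl(64T\theta+8\sqrt{nT}\bigr)\leq80\sqrt A\,T\theta .\qedhere
\]
\end{proof}

\section{Proof of the oscillation bound.}\label{sec:proof}

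Put $X=2\B$. A convex function from $3\B$ to $[0,1]$ has subgradients of norm at most $1$ on $X$. We use $X$ both as a set of positions $x,y$ and as a set of slopes $s$.

The submartingale property limits the number of oscillations at each position (Section~\ref{sec:reg}). The main step is to limit them jointly in position and slope (Section~\ref{sec:key}). This yields a small family of cells on which $f_t$ is nearly affine (Section~\ref{sec:cells}), and we conclude by rescaling each cell.

\subsection{Reminders on transport.}

\begin{lemma}\label{lem:tr}
Let $\nu$ be a finite, absolutely continuous measure on $X$.
\begin{enumerate}
\item[(i)] Let $R\subset X\times X$ be closed and $R(S)=\{u':(u,u')\in R\text{ for some }u\in S\}$. If $\nu(S)\leq\beta|R(S)|$ for all Borel sets $S$, then some measure on $R$ has first marginal $\nu$ and a second marginal of density at most $\beta$.
\item[(ii)] If $\pi$ is a measure on $X\times X$ with first marginal $\nu$, there is a convex function $\phi$ on $\R^d$ such that $\nabla\phi$ maps $\nu$ to the second marginal of $\pi$ and $\int u\cdot\nabla\phi(u)\,d\nu\geq\int u\cdot u'\,d\pi$.
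\item[(iii)] Let $\phi,\phi'$ be convex and $0<\xi<1$. If $\nabla\phi$ maps $\nu$ to a density at most $\beta$, then $\xi\nabla\phi+(1-\xi)\nabla\phi'$ maps it to a density at most $\xi^{-d}\beta$. If in addition $\nabla\phi'$ maps $\nu$ to a density at most $\beta'$, the bound $\beta^\xi\beta'^{\,1-\xi}$ also holds.
\end{enumerate}
\end{lemma}

Part (i) is Strassen's form of the marriage theorem~\cite{Strassen}, with a dummy point absorbing the unused capacity. (The sets $R(S)$ are analytic, hence measurable.) Part (ii) is Brenier's theorem~\cite{Brenier}; we call passing from $\pi$ to $\nabla\phi$ \emph{rearranging}. For (iii), the change of variables formula for gradients of convex functions (McCann~\cite[Section~4]{McCann}) shows that $\nabla\phi$ maps $\nu$ to a density at most $\beta$ if and only if $\beta\det\nabla^2\phi\geq d\nu/du$ holds $\nu$--almost everywhere. For positive semidefinite matrices, $\det(\xi M+(1-\xi)M')$ is at least $\xi^d\det M$ and at least $(\det M)^\xi(\det M')^{1-\xi}$, which proves (iii).

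We also use three elementary facts. For $\xi=d/(d+1)$ we have $\xi^{-d}\leq3$. If $g$ is continuous on $X$, the minimizer of $g(y)-s\cdot y$ is, for almost every $s$, the gradient of the convex function $s\mapsto\max_y\{s\cdot y-g(y)\}$. Finally, convexity of the function $f_t$ that attains $\ul f_I(y')$ gives
\begin{equation}\label{eq:mixed}
\ul f_I\bigl(\xi y+(1-\xi)y'\bigr)\leq\xi\,\ol f_I(y)+(1-\xi)\,\ul f_I(y').
\end{equation}

\subsection{Oscillations at a single position.}\label{sec:reg}

Call a finite sequence of convex functions $f_t:3\B\to[0,1]$ \emph{regular} if, for all $x\in X$, all $\delta\geq\ee^{-2d}$ and all intervals $I$, any non-overlapping intervals $I'\subset I$ with $r_{I'}(x)\geq\delta$ number at most
\[
d^3\bigl(r_I(x)/\delta\bigr)^2 .
\]
Applying this with $\delta/2$ on a $(\delta/4)$--net of $X$ shows that, for $\delta\geq2\ee^{-2d}$,
\begin{equation}\label{eq:crude}
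\text{any non-overlapping intervals with }\max_Xr_I\geq\delta\text{ number at most }\ee^{O(d^2)}.
\end{equation}

\begin{lemma}\label{lem:reg}
A convex submartingale with increments at most $\ee^{-3d}$ can be cut at stopping times into regular pieces whose expected number is at most $2$.
\end{lemma}

\begin{proof}
We show that with probability at least $1/2$ the definition holds with $d^3-1$ in place of $d^3$. This suffices: cut at the first time this stronger property fails and start afresh there. The last step of a piece belongs to at most one of the intervals $I'$, so each piece is regular.

Fix $x$ in an $(\ee^{-2d}/10)$--net of $X$ and powers of two $\ee^{-2d}/10\leq\eta\leq R\leq2$. Mark time $0$, and then each time at which $f_t(x)$ differs by at least $\eta$ from its value at the previous mark. For a submartingale with values in $[0,M]$ sampled at stopping times, the expected sum of squared increments is at most $M^2$. So the expected number of marks is at most $1+\eta^{-2}$. Likewise, from any mark, the expected number of further marks until $f_t(x)$ has moved by more than $R$ is at most $16(R/\eta)^2$. By Markov's inequality applied $k$ times, the conditional probability of $32k(R/\eta)^2$ further marks while $f_t(x)$ stays in a range of length $R$ is at most $2^{-k}$. For some $k=O(d^2)$, a union bound excludes this event for all $x,\eta,R$ and all marks, with probability at least $1/2$.

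Now take any $x,\delta,I$ with $r_I(x)\geq\delta$. Use the nearest net point, $\eta\in(\delta/5,2\delta/5]$, and the least admissible $R\geq1.2\,r_I(x)$. Each $I'$ contains a mark after its first time. So their number is at most $32k(R/\eta)^2=O(d^2)(r_I(x)/\delta)^2$.
\end{proof}

\subsection{Oscillations in position and slope.}\label{sec:key}

Fix a regular sequence and $h\in[d^{-3}\ee^{-d},1]$. The \emph{margin} of a pair $(s,x)$ on an interval $I$ is
\[
\Delta_I(s,x)=\min_{y\in X}\bigl\{\ol f_I(y)-s\cdot y\bigr\}-\bigl(\ul f_I(x)-s\cdot x\bigr)\ \leq\ r_I(x)\ \leq\ 1 .
\]
An \emph{$(a,b)$--plan} is a family of measures $\pi_I$ on pairs $(s,x)\in X\times X$, indexed by non-overlapping intervals. Each $\pi_I$ must have a slope marginal of density at most $a$ and a position marginal of density at most $b$. Masses and averages refer to the whole family.

\begin{proposition}\label{pr:key}
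An $(a,b)$--plan with average margin at least $h$ has mass at most $d^{O(d)}\sqrt{ab}$.
\end{proposition}

Regularity limits the number of intervals that use a given position. The proof bounds the number that use a given slope. It passes to shorter and shorter time windows, and shows that many repetitions of the slopes force the positions into a small volume.

\begin{proof}
\textbf{Step 1: windows and energies.}
Rearrange each $\pi_I$ so that $s=\nabla\phi_I(x)$. The average margin does not decrease. Call a pair \emph{good} if its margin is at least $h/2$. Good pairs carry a fraction at least $h/2$ of the mass. By~\eqref{eq:crude}, at most $2^D$ intervals have good pairs, where $D=d^3$; discard the other intervals.

For $0\leq j\leq D$, cut the ordered list of remaining intervals into consecutive groups of $2^{D-j}$, the last one possibly incomplete. The smallest interval containing a group is a \emph{window of depth $j$}. Windows of equal depth are non-overlapping. The windows form a tree in which each node has at most two children, and the leaves are the intervals $I$. With $\omega=1/((d+1)D)$, define for $W$ of depth $j$
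\[
\Psi_W=\omega\sum_{V\text{ strict ancestor of }W}\ol f_V,\qquad
\ul F_W=\Psi_W+(1-\omega j)\ul f_W,\qquad
\ol F_W=\Psi_W+(1-\omega j)\ol f_W .
\]

In $\pi_I$, replace the slope by $s=(1-\omega D)\nabla\phi_I(x)+\nabla\Psi_I(x)$, which lies in $X$. By Lemma~\ref{lem:tr}(iii) the slope density is now at most $3a$. Scaling the plan, we assume $3a=1$. As $\Psi_I$ is convex, every pair that was good now satisfies
\[
\min_{y\in X}\bigl\{\ol F_I(y)-s\cdot y\bigr\}\geq\ul F_I(x)-s\cdot x+h/4 .
\]
The left side lies in $[-4,1]$. Keep only the good pairs for which it lies in $[v,v+h/8]$, with $v\in[-4,1]$ chosen so that a fraction at least $h^2/100$ of the original mass remains. Define the \emph{lower} and \emph{upper energies}
\[
\ul G_W(s,y)=\ul F_W(y)-s\cdot y-v,\qquad\ol G_W(s,y)=\ol F_W(y)-s\cdot y-v .
\]
They lie in $[-9,9]$. For every strict descendant $W'$ of $W$, the definitions give
\begin{equation}\label{eq:mono}
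0\leq\ol G_W-\ul G_W\leq r_W,\qquad\ol G_{W'}\leq\ol G_W,\qquad\ul G_{W'}\geq\ul G_W+\omega\,r_W .
\end{equation}
The pairs kept in $I$ satisfy $\ol G_I(s,\cdot)\geq0$ and $\ul G_I(s,x)\leq-h/8$. Let $\rho_I\leq1$ be their slope density, chosen to vanish unless $\ol G_I(s,\cdot)\geq0$. Let $\rho_W$ be the sum of the $\rho_I$ over the leaves below $W$. Then
\begin{equation}\label{eq:pos}
\ol G_W(s,\cdot)\geq0\qquad\text{whenever }\rho_W(s)>0 .
\end{equation}

\textbf{Step 2: routings.}
We consider Borel sets $\Sigma$ of pairs $(W,s)$ with $\rho_W(s)>0$ and all $W$ of the same depth. Their mass is $\rho(\Sigma)=\sum_W\int\ind_\Sigma\,\rho_W\,ds$. The descendants of $\Sigma$ at a greater depth are the pairs $(W',s)$ with $W'$ below $W$, $(W,s)\in\Sigma$ and $\rho_{W'}(s)>0$. They have the same mass as $\Sigma$. Put
\[
N(\Sigma,E)=\sum_W\bigl|\{y\in X:\ \ul G_W(s,y)\leq E\text{ for some $s$ with }(W,s)\in\Sigma\}\bigr| .
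\]
A \emph{routing} of $\Sigma$ with \emph{load} $\beta$ gives, for each $W$, a measure on pairs $(s,y)$ with slope density $\ind_\Sigma\,\rho_W$ and position density at most $\beta$. It has lower energy $E$ if it is carried by $\{\ul G_W\leq E\}$, and upper energy $E$ if it is carried by $\{\ol G_W\leq E\}$. By Lemma~\ref{lem:tr}(i), the least load at lower energy $E$ is
\[
\lambda(\Sigma,E)=\sup\bigl\{\rho(\Sigma')/N(\Sigma',E):\ \Sigma'\subset\Sigma,\ \rho(\Sigma')>0\bigr\}.
\]
By regularity, a position belongs to good pairs in at most $4d^3/h^2$ intervals. The pairs kept in Step~1 therefore show that
\begin{equation}\label{eq:cold}
\text{every $\Sigma$ has a routing with lower energy $-h/8$ and load }b^*=4d^3b/h^2 .
\end{equation}

Routings can be interpolated. Suppose $\Sigma$ has one with upper energy $E$ and load $\beta$, and one with lower energy $E'$ and load $\beta'$. Rearrange them, window by window, into maps $\nabla\phi(s)$ and $\nabla\phi'(s)$. This keeps the loads and does not increase the average energies. By~\eqref{eq:mixed} and Lemma~\ref{lem:tr}(iii), the map $\xi\nabla\phi+(1-\xi)\nabla\phi'$ is a routing with
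\begin{equation}\label{eq:interp}
\text{load }\beta^\xi\beta'^{\,1-\xi}\quad\text{and}\quad\text{average of $\ul G$ at most }\xi E+(1-\xi)E' .
\end{equation}
Suppose that, in place of the second routing, we only know $\min_y\ul G_W(s,y)\leq E'$ on $\Sigma$. Taking the minimizer as $\nabla\phi'$ and $\xi=d/(d+1)$, we obtain the same bound on the average, with load $3\beta$.

\medskip
\textbf{Step 3: stages.}
Let $E_k=12\,(3/4)^k$. A \emph{stage $k$} consists of a set $\Sigma_k$ of positive mass and numbers $\alpha_k\geq2$ and $\beta_k$ such that
\begin{enumerate}
\item[(a)] $\alpha_k/2<\rho_W(s)\leq\alpha_k$ on $\Sigma_k$;
\item[(b)] $\Sigma_k$ has a routing with upper energy $1.02\,E_k$ and load $\beta_k$;
\item[(c)] $\ul G_W(s,\cdot)\geq-3(d+1)E_k$ for all $(W,s)\in\Sigma_k$.
\end{enumerate}
By (c) and~\eqref{eq:cold}, a stage $k$ can exist only if $3(d+1)E_k\geq h/8$. In particular $k=O(d)$. Put
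\[
\lambda_k=\lambda(\Sigma_k,E_{k+1})\in(0,b^*],\qquad\Phi_k=\alpha_k\lambda_k^2/\beta_k .
\]

\emph{Claim. Given a stage $k$, either $\Phi_k\leq d^{O(1)}b^*$, or there is a stage $k+1$ with $\Phi_k\leq d^{O(1)}\Phi_{k+1}$.}

\smallskip
The claim implies the proposition. Since $\rho_W\leq2^D$, every set has a subset with a fraction at least $1/(D+1)$ of its mass on which
\begin{equation}\label{eq:class}
\text{either }\rho_W(s)\leq\alpha\text{ with }\alpha=1,\quad\text{or}\quad\alpha/2<\rho_W(s)\leq\alpha\text{ with a fixed }\alpha\geq2 .
\end{equation}
Apply this to the set of all pairs at the root, obtaining $\Sigma_0$ and $\alpha_0$. Put $\beta_0=\rho(\Sigma_0)/|X|$. If $\alpha_0\geq2$, sending each slope uniformly over $X$ gives a stage $0$, and $\lambda_0=\beta_0$ because $E_1=9$. Applying the claim $O(d)$ times yields $\alpha_0\beta_0=\Phi_0\leq d^{O(d)}b^*$. If $\alpha_0=1$, then $\alpha_0\beta_0\leq b^*$ by~\eqref{eq:cold}. In both cases $\rho(\Sigma_0)^2\leq\alpha_0\beta_0|X|^2\leq d^{O(d)}b$. As $\Sigma_0$ has a fraction $d^{-O(d)}$ of the original mass, the proposition follows. It remains to prove the claim.

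\medskip
\textbf{Step 4: choice of the next depth.}
Write $E=E_{k+1}$ and $\beta=d^{-24}\lambda_k$, and let $j_0$ be the depth of $\Sigma_k$. Choose $\Sigma'\subset\Sigma_k$ of positive mass with
\begin{equation}\label{eq:tight}
N(\Sigma',E)\leq2\rho(\Sigma')/\lambda_k .
\]
For $j_0\leq j\leq D$, take among the depth-$j$ descendants of $\Sigma'$ a maximal family of disjoint sets $S$ with $\rho(S)>\beta N(S,E)$. It is countable. Its union $O_j$ and the set $R_j$ of the other descendants satisfy
\[
N(O_j,E)\leq\rho(\Sigma')/\beta,\qquad\lambda(R_j,E)\leq\beta .
\]
By~\eqref{eq:tight}, $\rho(R_{j_0})\leq\beta N(\Sigma',E)\leq\rho(\Sigma')/2$. Follow the mass of $O_{j_0}$ down the tree. It either reaches $O_D$ or passes from $O_{j-1}$ to $R_j$ for some $j>j_0$. Select the heaviest of these at most $D+1$ possibilities, and then a subset as in~\eqref{eq:class}. We obtain a number $\alpha$ and a set $\Sigma''$ with $\rho(\Sigma'')\geq d^{-7}\rho(\Sigma')$. This set lies in $O_D$, or consists of children of $O_{j-1}$ that lie in $R_j$. A window has at most two children and $\ul G$ increases with depth, so in both cases
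\begin{equation}\label{eq:small}
N(\Sigma'',E)\leq2\rho(\Sigma')/\beta\leq d^{O(1)}\rho(\Sigma'')/\lambda_k .
\end{equation}

The set $\Sigma''$ inherits (c). It also inherits a routing with upper energy $1.02\,E_k$: for each pair, use the conditional law of $y$ given $s$ that its ancestor uses in (b). By (a), the load of this routing is $2\beta_k\alpha/\alpha_k$.

Let $\Sigma\subset\Sigma''$ have at least half of the mass, and a routing with lower energy $E'$ and load $\beta'$. Suppose $1.02\,\xi E_k+(1-\xi)E'\leq0.72\,E_k$, and interpolate as in~\eqref{eq:interp}. By (c) and Markov's inequality, a fraction at least $1/(200d)$ of the resulting routing has $\ul G\leq0.75\,E_k=E$. The mass of this part is at most the load times $N(\Sigma'',E)$. So~\eqref{eq:small} gives
\begin{equation}\label{eq:BM}
\lambda_k\leq d^{O(1)}\,(\beta_k\alpha/\alpha_k)^{\xi}\,\beta'^{\,1-\xi}.
\end{equation}
If $\alpha=1$, take $\Sigma=\Sigma''$, $\xi=1/2$, $E'=0$ and $\beta'=b^*$. Squaring~\eqref{eq:BM} gives $\Phi_k\leq d^{O(1)}b^*$.

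\medskip
\textbf{Step 5: the next stage.}
Suppose $\alpha\geq2$. Since $\rho_I\leq1$ at the leaves, $\Sigma''$ does not lie in $O_D$. So $\Sigma''\subset R_j$ for some $j>j_0$.

Call $(W',y)$ \emph{unsettled} if it is counted in $N(\Sigma'',E)$ and $r_{W'}(y)\geq0.02\,E$. Let $W$ be the ancestor of $W'$ at depth $j_0$. By~\eqref{eq:mono} and (c), the pair $(W,y)$ is then counted in $N(\Sigma',E)$, and
\[
\omega\,r_W(y)\leq E+3(d+1)E_k=(4d+5)E .
\]
We have $0.02\,E\geq\ee^{-2d}$ because $3(d+1)E_k\geq h/8$. By regularity, each $(W,y)$ gives rise to at most $d^3\bigl(50(4d+5)/\omega\bigr)^2\leq d^{14}$ unsettled pairs. By~\eqref{eq:tight}, the unsettled pairs have total volume at most
\begin{equation}\label{eq:unsettled}
d^{14}N(\Sigma',E)\leq2d^{21}\rho(\Sigma'')/\lambda_k=2d^{-3}\rho(\Sigma'')/\beta .
\end{equation}

As $\Sigma''\subset R_j$, it has a routing with lower energy $E$ and load $\beta$. Discard the pairs $(W',s)$ that send more than half of their mass to unsettled pairs. By~\eqref{eq:unsettled} they carry a fraction at most $4d^{-3}$ of the mass. Condition the others on avoiding the unsettled pairs. By~\eqref{eq:mono}, this gives a routing with upper energy $1.02\,E$ and load $2\beta$.

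Let $\Sigma^-$ consist of the remaining pairs with $\min_y\ul G_{W'}(s,y)<-3(d+1)E$. By the variant of~\eqref{eq:interp}, it has a routing with load $6\beta$ under which $\ul G$ averages at most $1.02\,E-3E\leq-E$. By (c) and Markov's inequality, a fraction at least $1/(5d)$ of this routing has $\ul G\leq-0.02\,E$. By~\eqref{eq:mono} and~\eqref{eq:pos}, that part goes to unsettled pairs. Hence~\eqref{eq:unsettled} gives $\rho(\Sigma^-)\leq60d^{-2}\rho(\Sigma'')$. Discard $\Sigma^-$ as well.

What remains has at least half the mass of $\Sigma''$. It is a stage $\Sigma_{k+1}$ with $\alpha_{k+1}=\alpha$ and $\beta_{k+1}=2\beta\leq\lambda_k$. Apply~\eqref{eq:BM} to it with $\xi=1/3$, $E'=E_{k+2}$ and $\beta'=\lambda_{k+1}$. This is allowed since $\frac{1.02}3+\frac23\cdot\frac9{16}=0.715$. Cubing gives
\[
\Phi_k\leq d^{O(1)}\alpha_{k+1}\lambda_{k+1}^2/\lambda_k\leq d^{O(1)}\Phi_{k+1}.\qedhere
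\]
\end{proof}

Let $f_t^*(s)=\max_{y\in X}\{s\cdot y-f_t(y)\}$ and $r_I^*=\max_{t\in I}f_t^*-\min_{t\in I}f_t^*$.

\begin{corollary}\label{cor:range}
The bound of Proposition~\ref{pr:key} also holds for plans carried by pairs with $\Delta_I(s,x)\geq-h$ and $\max\{r_I(x),r_I^*(s)\}\geq d^3h$.
\end{corollary}

\begin{proof}
Consider first the part of the plan where $r_I(x)\geq2(d+1)h$. Rearrange it so that $s=\nabla\phi(x)$, and replace $s$ by $(ds+\nabla\ol f_I(x))/(d+1)$. The margin is concave in $s$ and equals $r_I(x)$ at $s=\nabla\ol f_I(x)$. We obtain a $(3a,b)$--plan with average margin at least $-h+2h$.

On the other part, $\Delta_I-r_I\geq-(2d+3)h$ and $r_I^*\geq d^3h$. Rearrange it so that $x=\nabla\phi(s)$. The minimizer $x^+(s)$ of $\ul f_I(y)-s\cdot y$ has margin at least $r_I^*(s)$. Replace $x$ by $(dx+x^+(s))/(d+1)$. By~\eqref{eq:mixed} we obtain an $(a,3b)$--plan with average margin at least $-(2d+3)h+d^3h/(d+1)\geq h$. Proposition~\ref{pr:key} applies to both parts.
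\end{proof}

\subsection{Covering by cells.}\label{sec:cells}

\begin{lemma}\label{lem:cells}
Let $\ee^{-d}\leq H\leq1$ and let $f_0,\ldots,f_n$ be a regular sequence with increments at most $H$. One can open and close at most $d^{O(d)}H^{-d/2}$ cells, each decision using only the functions seen so far, as follows. Cell $i$ is an ellipsoid $x_i+\cE_i\subset X$ centered at $x_i$, with an affine function $\ell_i$. It is opened at time $\tau_i$ and closed at time $\tau_i'$, and
\begin{enumerate}
\item[(i)] for all $t<n$ and $x\in\B$, some cell has $\tau_i\leq t<\tau_i'$ and $x\in x_i+\cE_i/6$;
\item[(ii)] $|f_t-\ell_i|\leq11H$ on $x_i+\cE_i/2$ for $\tau_i\leq t\leq\tau_i'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U_t(y,s)=f_t(y)+f_t^*(s)-s\cdot y$. On $X\times X$ this function takes values in $[0,9]$ and is convex in each variable. When either variable is fixed, it vanishes for some value of the other. Its nonnegativity gives
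\begin{equation}\label{eq:four}
(s'-s)\cdot(y'-y)\leq U_t(y,s')+U_t(y',s).
\end{equation}
Put $S_t(y,\eta)=\{s\in X:U_t(y,s)\leq\eta\}$. Contracting this convex body toward a zero of $U_t(y,\cdot)$ shows that
\begin{equation}\label{eq:scale}
|S_t(y,\eta)|\geq(\eta/\eta')^d\,|S_t(y,\eta')|\qquad\text{for }0<\eta\leq\eta' .
\end{equation}
The same holds with positions and slopes exchanged. We use John's theorem~\cite{John}: a convex body lies between its largest inscribed ellipsoid and the $d$--fold dilate of that ellipsoid about its center.

\medskip
\textbf{Opening a cell} at $x_i\in\B$ at time $t=\tau_i$. Let $s_i+\cF_i$ be the John ellipsoid of $S=S_t(x_i,H)$, and put
\[
\cE_i=\frac H{4d}\,\cF_i^\circ,\qquad\ell_i(y)=s_i\cdot y-f_t^*(s_i).
\]
Thus $(s-s')\cdot u\leq H/2$ for $s,s'\in S$ and $u\in\cE_i$. Any $s\in\R^d$ with $U_t(x_i,s)\leq H$ has $\|s\|\leq1+H$, so it belongs to $S$. Let $\sigma$ be a zero of $U_t(x_i,\cdot)$. Contracting an arbitrary $s\in\R^d$ toward $\sigma$ until it enters $S$ shows that $(s-\sigma)\cdot u\leq H/2+U_t(x_i,s)$ for $u\in\cE_i$. Hence
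\[
\sup_{s\in\R^d}\bigl\{s\cdot(x_i+u)-f_t^*(s)\bigr\}\leq f_t(x_i)+\sigma\cdot u+H/2 .
\]
The left side equals $f_t(x_i+u)$ if $x_i+u\in X$ and is infinite otherwise. Therefore $x_i+\cE_i\subset X$, and
\begin{equation}\label{eq:birth}
0\leq U_{\tau_i}\leq2H\quad\text{on }(x_i+\cE_i)\times(s_i+\cF_i).
\end{equation}

\textbf{The procedure.} We act only at \emph{checkpoints}. These are time $0$ and each time at which $f_t$ differs by at least $H$, somewhere on $X$, from its value at the previous checkpoint. By~\eqref{eq:crude} there are $\ee^{O(d^2)}$ of them.

At a checkpoint $t$, a position $y\in x_i+\cE_i$ becomes permanently \emph{spoiled} for the open cell $i$ if $|f_t(y)-f_{\tau_i}(y)|>H$. A slope $s\in s_i+\cF_i$ becomes spoiled if $|f_t^*(s)-f_{\tau_i}^*(s)|>H$. We close every cell for which a fraction at least $6^{-d}$ of the positions, or of the slopes, is spoiled. Then, while some $x\in\B$ lies outside the sets $x_i+\cE_i/6$ of all open cells, we open a cell at $x$. This stops because $\cE_i\supset\frac H{8d}\B$. The remaining cells are closed at time $n$. Property (i) is clear.

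Let cell $i$ be open after checkpoint $t$, and put $g=f_t-\ell_i$. By~\eqref{eq:birth}, $-H\leq g\leq3H$ at unspoiled positions. Let $y\in x_i+\cE_i/2$. If $g(y)>3H$, convexity would make half of $y+\cE_i/2$ spoiled, which is impossible. Next, there is an unspoiled $z\in x_i+\cE_i/6$. The point $y'=(3z-y)/2$ lies in $x_i+\cE_i/2$, so $g(y)\geq3g(z)-2g(y')\geq-9H$. The function moves by at most $2H$ up to the next checkpoint, which proves (ii).

In particular $f_t\leq f_{\tau_i}+3H$ on $x_i+\cE_i/2$. The same argument gives $f_t^*\leq f_{\tau_i}^*+3H$ on $s_i+\cF_i/2$. So
\begin{equation}\label{eq:gap}
U_t(y,s)\leq8H
\end{equation}
whenever $y$ is an unspoiled position or lies in $x_i+\cE_i/2$, and $s$ is an unspoiled slope or lies in $s_i+\cF_i/2$.

\medskip
\textbf{Overlaps.} Let $i,j$ be open after checkpoint $t$, and suppose $s_i+\cF_i/4$ and $s_j+\cF_j/4$ share a point $s$. For $v\in\cF_i/4$ and $y\in x_j+\cE_j/2$, \eqref{eq:four} and~\eqref{eq:gap} give
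\[
v\cdot(y-x_i)\leq U_t(x_i,s+v)+U_t(y,s)\leq16H .
\]
Thus $x_j+\cE_j/2\subset x_i+256d\,\cE_i$, and likewise with $i,j$ exchanged. If instead $x_i+\cE_i/4$ and $x_j+\cE_j/4$ meet, the same argument gives $\cF_j\subset512d\,\cF_i$ and $\cF_i\subset512d\,\cF_j$. In both cases $\cE_i$ and $\cE_j$ agree up to a factor $O(d)$, and $x_j-x_i\in O(d)\,\cE_i$. On the other hand, $x_j-x_i\notin\cE_i/6$ if $j$ was opened after $i$. Comparing volumes, we see that a point lies in at most $d^{O(d)}$ of the sets $s_i+\cF_i/4$, and in at most $d^{O(d)}$ of the sets $x_i+\cE_i/4$.

Put $h=H/d^3$. We have $|\cE_i||\cF_i|=(H/4d)^d|\B|^2\geq d^{-O(d)}H^d$. If $y$ is an unspoiled position of cell $i$, then $s_i+\cF_i/4\subset S_t(y,8H)$ by~\eqref{eq:gap}. Summing over the open cells with this property and using~\eqref{eq:scale}, we get
\begin{equation}\label{eq:density}
\sum_i\frac1{|\cE_i|}\leq d^{O(d)}H^{-d}\,|S_t(y,h)| .
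\end{equation}

\textbf{Counting.} Consider the cells closed because of spoiled positions. Number the checkpoints. Given such a cell $i$ and a spoiled position $y$, take the smallest dyadic block of checkpoints containing both $\tau_i$ and the checkpoint at which $y$ was spoiled. Let $I$ be the interval it spans and $t_I$ the last checkpoint of its first half. Then $r_I(y)>H$, and after checkpoint $t_I$ the cell is open and $y$ is unspoiled. The spoiled positions of the cell have volume at least $6^{-d}|\cE_i|$. So by~\eqref{eq:density} these cells number at most
\begin{equation}\label{eq:count}
d^{O(d)}H^{-d}\sum_I\int_{\{y\in X:\,r_I(y)>H\}}|S_{t_I}(y,h)|\,dy .
\end{equation}

Split this sum according to the size of the block, and according to the dyadic range $[V,2V)$ containing $|S_{t_I}(y,h)|$. There are $O(d^2)$ sizes and, by~\eqref{eq:scale} with $\eta'=9$, $O(d^2)$ ranges. Fix one size and one range. Let $\sigma(y)+\cF(y)$ be the John ellipsoid of $S_{t_I}(y,h)$. Let $\pi_I$ be Lebesgue measure on the pairs $(s,y)$ with $y$ in this part of the integral and $s\in\sigma(y)+\cF(y)/2$.

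The mass of this plan is at least $(2d)^{-d}$ times the corresponding part of the sum, and its position density is at most $2V$. If $(s,y)$ and $(s,y')$ both occur in $\pi_I$, then~\eqref{eq:four} gives $v\cdot(y'-y)\leq2h$ for all $v\in\cF(y)/2$. So the slope density is at most $|4h\,\cF(y)^\circ|\leq d^{O(d)}h^d/V$. Finally, $\Delta_I\geq-U_{t_I}\geq-h$ and $r_I(y)\geq d^3h$ on the plan. By Corollary~\ref{cor:range} its mass is at most $d^{O(d)}h^{d/2}$. Hence~\eqref{eq:count} is at most $d^{O(d)}H^{-d/2}$.

Cells closed because of spoiled slopes are counted in the same way, with positions and slopes exchanged and $r_I^*$ in place of $r_I$. By~\eqref{eq:density}, the cells open after the last checkpoint $t$ number at most $d^{O(d)}H^{-d}\int_X|S_t(y,h)|\,dy$. Splitting this integral as above gives $(a,b)$--plans that consist of a single measure, with $ab\leq d^{O(d)}h^d$. The mass of such a plan is trivially at most $|X|\sqrt{ab}$, and the same bound follows.
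\end{proof}

\subsection{Conclusion by rescaling.}

\begin{proof}[Proof of Theorem~\ref{th:osc}]
Let $M(\theta)$ be the supremum of $1+\E[J_\theta]$ over the processes allowed by the theorem. Clearly $M(1)=1$. Let $\theta\leq1$ and $\max\{\ee^{-d},\theta/22\}\leq H\leq1$. Cut a process into regular pieces by Lemma~\ref{lem:reg} and apply Lemma~\ref{lem:cells} to each piece. The expected number of cells is at most $d^{O(d)}H^{-d/2}$.

Write $\cE_i=\Lambda_i\B$ with $\Lambda_i$ linear. Conditionally on the past at time $\tau_i$, the functions
\[
u\in3\B\ \longmapsto\ \frac12+\frac{(f_{t\wedge\tau_i'}-\ell_i)(x_i+\Lambda_iu/6)}{22H},\qquad t\geq\tau_i,
\]
form a convex submartingale that is allowed at the precision $\theta/(22H)$.

Take non-overlapping intervals $I$, each with a point $x\in\B$ where $r_I(x)>\theta$. Assign $I$ to a cell given by Lemma~\ref{lem:cells}(i) for $x$ and the first time of $I$. At most one interval assigned to cell $i$ extends beyond $\tau_i'$. The others are oscillations of the rescaled process. Therefore, for some $1\leq\Gamma_0\leq d^{O(d)}$,
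\[
M(\theta)\leq\Gamma_0\,H^{-d/2}\,M\bigl(\theta/(22H)\bigr).
\]
Define $\gamma$ by $(\ee^d/22)^\gamma=\Gamma_0\,\ee^{d^2/2}$, so that $d/2\leq\gamma\leq d/2+O(\ln d)$. Put $\Gamma=22^{d/2}\Gamma_0$. For $\theta\geq22\ee^{-d}$, the choice $H=\theta/22$ gives $M(\theta)\leq\Gamma\theta^{-\gamma}$. The choice $H=\ee^{-d}$ extends this bound to all smaller $\theta$ by induction.
\end{proof}

\section{A calibrated forecaster and its rate of convergence.}

We now remove the knowledge of the horizon, and then compare the result with earlier rates.

\subsection{Proof of Theorem~\ref{th:main}.}

As in~\cite{MS}, we use the doubling trick. Regime $r\geq0$ lasts $2^r$ rounds and runs the forecaster of Proposition~\ref{pr:horizon} with that horizon. Let $M_r$ be the largest cumulative score reached within regime $r$. Since $\gamma\geq d/2$, we have $\Gamma^{1/(\gamma+3)}=A^{O(1)}$, so
\[
\E[M_r]\leq A^{O(1)}\,2^{r(1-1/(\gamma+3))}.
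\]
By the triangle inequality, $TC_T\leq\sum_{r\leq\log_2T}M_r$. Hence $\E[C_T]\leq A^{O(1)}T^{-1/(\gamma+3)}$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $M_r$ is eventually at most $r^2$ times the displayed bound. So $C_T$ is almost surely of order at most $(\ln T)^2\,T^{-1/(\gamma+3)}$. Both assertions follow once $c$ is large enough to absorb the factor $A^{O(1)}$ and to give $\kappa\geq\gamma+4$. \qed

\subsection{Comparison with earlier forecasters.}

\subsubsection{A fixed number of outcomes.}

The forecaster of~\cite{MS} needs about $\e^{-(A+1)}$ rounds to reach a score of $\e$, and ours needs $\e^{-A/2-O(\ln A)}$, up to factors depending on $A$. We have not optimized $c$, so this is an improvement only when $A$ exceeds an absolute constant. For $A=2$ much more is known: Noarov~\cite{Noarov} shows that the optimal cumulative score is $T^{\gamma^*+o(1)}$ with $0.58008<\gamma^*<0.60791$. Rakhlin, Sridharan, and Tewari~\cite{RST} obtain an exponent independent of $A$, but for a weaker criterion that tests one ball of forecasts at a time.

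The term $d/2$ in Theorem~\ref{th:osc} cannot be lowered. This is a limit of our method; we prove no lower bound for the calibration score itself.

\subsubsection{A fixed accuracy.}

Fishelson and Mohri~\cite{FM} need $A^{O(1/\e)}$ rounds, improving on~\cite{Peng,FGMS}; see Tang~\cite{Tang} for sharp bounds in this regime. For fixed $A$, these guarantees decay only logarithmically in $T$. They are better than ours when $A$ is large compared with $1/\e$, and ours is better when $\e$ is small.

\subsubsection{Computation.}

The forecaster of~\cite{MS} solves one linear program per round. Ours also relies on the measures of Lemma~\ref{lem:res}, which are indexed by exponentially many words and obtained by duality. It is not computationally efficient, and we leave open whether an efficient forecaster attains the same exponent.

\end{document}
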